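\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\renewenvironment{proof}{{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\L{\mathcal{L}}
\def\U{\mathcal{U}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{The Vanishing Discount Problem for non Zero-Sum Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study games with bounded costs in which $n$ players control the drift of a dissipative nondegenerate diffusion, assuming that the Hamiltonians have a unique pointwise equilibrium, with Lipschitz drift and costs. A family of one dimensional Ergodic BSDEs defines a convex set $Q$. When $Q$ has an interior point, we prove that the set of all exact Nash equilibrium payoffs converges to $Q$ as the discount vanishes, and that $Q$ is the closure of the set of values of the system of Ergodic BSDEs. We give a necessary and sufficient test for this condition, and a three player game with no limit. For two players, without any condition on $Q$, every Markovian ergodic value is a limit of discounted equilibrium payoffs, although Markovian discounted equilibria need not converge. If only one of two players discounts and $Q$ has an interior point, the values of the corresponding system converge to a rectangle, which can be larger than $Q$.

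\noindent MSC: 91A15, 60H10, 49N70, 93E20

\noindent Keywords: Ergodic games, Nash equilibrium, BSDE, vanishing discount
\end{abstract}

\section{Introduction}

Ergodic payoffs are used in non zero-sum stochastic differential games as a model of very patient players. Equilibria for such payoffs were constructed by Borkar and Ghosh in \cite{BG} and by Bensoussan and Frehse in \cite{BF}. In \cite{CF}, Cohen and Fedyashov obtained them from systems of the Ergodic BSDEs (EBSDEs) developed by Fuhrman, Hu and Tessitore \cite{FHT} and by Debussche, Hu and Tessitore \cite{DHT}. They also asked whether a player with a small discount rate differs from an ergodic one, and showed that Markovian solutions converge to the ergodic system along a subsequence. This leaves open whether there is a limit, which ergodic values are limits, and what happens to the equilibria that are not Markovian. Markovian discounted equilibria are also studied by Hamad\`ene, Shi and Wu in \cite{HSW}. Convergence is known under additional structure: see Priuli \cite{Pr} for vanishing discount in linear-quadratic games, and Cohen and Zitridis \cite{CZ} and Redaelli \cite{Re} for long horizons under displacement monotonicity.

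Our aim is to find the limit of the set of \emph{all} exact equilibrium payoffs. Throughout, the costs are bounded, the state is dissipative and nondegenerate, and the pointwise equilibrium in the generalised Isaacs condition is unique, with Lipschitz drift and costs. To each weighting of the players we attach a one dimensional EBSDE, whose value defines a half-space. If the intersection $Q$ of these half-spaces has an interior point, then it is the limit, and it is also the closure of the set of values of the system of EBSDEs (Theorem \ref{Tmain}). Whether there is an interior point can be read off from any one Markovian solution (Theorem \ref{Ttest}), often from a derivative at a single state. For two players we deduce, with no condition on $Q$, that every Markovian ergodic value is a limit of discounted equilibrium payoffs, without passing to a subsequence (Theorem \ref{Ttwo}). We then show that this is false for Markovian discounted equilibria, so the subsequence in \cite{CF} cannot be removed, and that for three players the set of all payoffs may have no limit (Theorem \ref{Tex}). The last section finds the limit for one ergodic and one discounting player, again when $Q$ has an interior point. The two types of player turn out to be different.

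The half-space description originates in discrete time. It is due to Fudenberg and Levine \cite{FL} for repeated games and to H\"orner, Sugaya, Takahashi and Vieille \cite{HSTV} for finitely many states; see also Fudenberg and Yamamoto \cite{FY}. We borrow from Fudenberg, Levine and Maskin \cite{FLM} the idea of keeping continuation payoffs inside a smooth convex body. For continuous time games without a state, Sannikov \cite{Sa} described the two player equilibrium set, and Bernard and Frei \cite{BeF} proved a folk theorem, both under identifiability conditions. Sets of payoffs for games with a state, at a fixed discount rate or horizon, appear in \cite{FS,FRZ}, and Cardaliaguet and Rainer \cite{CR} use punishments in an ergodic game. Examples of non-convergence in other settings were given by Renault and Ziliotto \cite{RZ} and Ziliotto \cite{Zi}. Here we assume neither identifiability nor public randomisation. The main difficulty is that both the noise and the excursions of the state are unbounded, while an exact equilibrium must control the continuation payoff on almost every path.

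\section{Setup}

Let $W$ be an $N$ dimensional Brownian motion under $\bP$. We work in its natural filtration, completed on each finite horizon. The uncontrolled state is
\[
 dX_t=(AX_t+F(X_t))dt+\sigma dW_t,\qquad X_0=x,
\]
and $\L$ denotes its generator.

\begin{assumption}\label{A1}
For some $\mu>0$ we have $\langle Ax,x\rangle\le-\mu|x|^2$ for all $x$. The map $F$ is bounded and Lipschitz, and $\sigma$ is an invertible constant matrix.
\end{assumption}

For a bounded predictable $\beta$, let $\bP^\beta$ denote the Girsanov measures, one for each finite horizon, under which $W-\int\beta\,dt$ is a Brownian motion. It\^o's formula gives
\begin{equation}\label{mom}
 \bE^\beta|X_t|^2\le e^{-\mu t}|x|^2+C,\qquad \sup_t\bE^\beta|X_t|^q<\infty\quad(q\ge1),
\end{equation}
where $C$ depends on $\beta$ only through its bound. So $X_t$ lies in a fixed ball with probability at least $1/2$. By Girsanov's theorem, it passes from that ball to any given open set in unit time with probability bounded below. Hence
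\begin{equation}\label{rec}
 \liminf_{T\to\infty}\frac1T\bE^\beta\int_0^Tg(X_t)dt>0\quad\text{for continuous } g\ge0,\ g\not\equiv0.
\end{equation}

Player $i\in\{1,\dots,n\}$ chooses a predictable process $a_i$ with values in a compact metric space $\U_i$. Put $\U=\prod_i\U_i$, and let $R:\U\to\bR^N$ and $L:\bR^N\times\U\to\bR^n$ be bounded and continuous. For $\alpha>0$, player $i$ minimises the payoff
\[
 J^i_\alpha(a)=\alpha\int_0^\infty e^{-\alpha t}\,\bE^{R(a)}\big[L_i(X_t,a_t)\big]dt .
\]
We write $E_\alpha(x)\subset\bR^n$ for the set of vectors $J_\alpha(a)$, where $a$ ranges over all Nash equilibria. For $Z\in\bR^{n\times N}$ with rows $Z^i$, the \emph{pointwise game} at $(x,Z)$ is the one-shot game on $\U$ with costs $Z^iR(a)+L_i(x,a)$.

\begin{assumption}\label{A2}
Each pointwise game has exactly one Nash equilibrium $a^*(x,Z)\in\U$, and the maps
\[
 b(x,Z)=R(a^*(x,Z)),\qquad c(x,Z)=L(x,a^*(x,Z))
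\]
are Lipschitz.
\end{assumption}

This holds, for example, if the $\U_i$ are convex, $R$ is affine, $L$ is Lipschitz, and $(\nabla_{a_i}L_i)_i$ is Lipschitz and uniformly strongly monotone in $a$. Assumptions \ref{A1} and \ref{A2} are in force from now on.

Set $H(x,Z)=Zb(x,Z)+c(x,Z)$. All our systems have the form
\begin{equation}\label{sys}
 dY_t=\big(\lambda+DY_t-H(X_t,Z_t)\big)dt+Z_tdW_t,\qquad t\ge0,
\end{equation}
with $\lambda\in\bR^n$ and $D$ a nonnegative diagonal matrix. A \emph{solution} is an adapted pair with $Z$ locally square integrable and $|Y_t|\le C(1+|X_t|^q)$ for some $C,q$. A function is \emph{regular} if it is Lipschitz and lies in $W^{2,p}_{loc}$ for all $p<\infty$, so that the It\^o--Krylov formula applies. A solution is \emph{Markovian} if $Y=w(X)$ and $Z=\nabla w(X)\sigma$ for a regular $w$.

The \emph{discounted system} is the case $\lambda=0$, $D=\alpha I$. The \emph{ergodic system} is the case $D=0$, and $\Lambda(x)$ denotes the set of its \emph{values}, that is, of those $\lambda$ for which it has a solution.

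\begin{lemma}\label{Lnash}
$E_\alpha(x)$ is the set of vectors $\alpha Y_0$, where $(Y,Z)$ solves the discounted system.
\end{lemma}
\begin{proof}
By martingale representation, the unnormalised continuation costs of a profile $a$ form a bounded solution of $dY=(\alpha Y-ZR(a)-L(X,a))dt+ZdW$. Take any solution of this linear equation, and let $a'$ be a deviation by player $i$. It\^o's formula, localisation and \eqref{mom} give
\[
 J^i_\alpha(a')-\alpha Y^i_0=\alpha\int_0^\infty\! e^{-\alpha t}\bE^{R(a')}\big[Z^i_t(R(a'_t)-R(a_t))+L_i(X_t,a'_t)-L_i(X_t,a_t)\big]dt
\]
whenever the expression in brackets has constant sign. In particular $J_\alpha(a)=\alpha Y_0$. If $a=a^*(X,Z)$, the bracket is nonnegative, so $a$ is an equilibrium. If $a\ne a^*(X,Z)$ on a set of positive measure, a measurable pointwise best reply makes the right side negative for some $i$.
\end{proof}

\begin{remark}
The same calculation shows that each $\lambda\in\Lambda(x)$ is the payoff of a Nash equilibrium of the ergodic game, as in \cite{CF}. Uniqueness of $a^*$ is used only in Lemma \ref{Lnash}. If $a^*$ is merely a measurable selection with $b,c$ Lipschitz, our results describe the equilibria which follow that selection.
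\end{remark}

\section{Ergodic BSDEs and the vanishing discount limit}

The argument has two parts. We first bound every solution of \eqref{sys} by comparison with one dimensional equations. We then read \eqref{sys} forwards in time, with $Z$ as a control, and construct solutions wherever all these bounds are strict.

\subsection{One dimensional EBSDEs and an upper bound}

We need two facts about elliptic equations. Below, $\|\cdot\|$ is the supremum norm.

\begin{lemma}\label{Llin}
Let $\beta(x)$ and $g(x)$ be bounded and measurable, and let $\alpha>0$. Then $G^\beta_\alpha g=\int_0^\infty e^{-\alpha t}\bE^\beta g(X_t)dt$ is the unique regular solution of $\alpha v=\L v+\nabla v\sigma\beta+g$. Moreover $\|\nabla v\|\le C\|g\|$, where $C$ depends on $\|\beta\|$ but not on $\alpha$.
\end{lemma}
\begin{proof}
Suppose first that the data are smooth. Write $\sigma\sigma^\top=s^2I+\tilde\sigma\tilde\sigma^\top$ with $s>0$. Couple two copies of the state by reflecting the first noise and sharing the second, as in \cite{PW}. Until they meet, their distance satisfies $dr\le(C-\mu r)dt+2s\,dB$. The function defined by $\varphi(0)=0$ and
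\[
 \varphi'(r)=\frac1{2s^2}\int_r^\infty\exp\Big(\int_r^t\frac{C-\mu u}{2s^2}du\Big)dt
\]
has a positive bounded derivative and solves $2s^2\varphi''+(C-\mu r)\varphi'=-1$. The mean coupling time is therefore at most $\varphi(|x-y|)$, so $|v(x)-v(y)|\le2\|g\|\|\varphi'\||x-y|$. General data are handled by approximation and interior $W^{2,p}$ estimates. The representation and uniqueness follow from It\^o's formula.
\end{proof}

\begin{lemma}\label{Lex}
Let $f(x,Z)=Z\tilde b(x,Z)+\tilde c(x,Z)$ for $Z\in\bR^{m\times N}$, with $\tilde b,\tilde c$ bounded and continuous. There are constants $C,r_0$, depending on $f$ only through $\|\tilde b\|$, with the following properties.
\begin{enumerate}[(i)]
\item For $\alpha>0$, the equation $\alpha v=\L v+f(x,\nabla v\sigma)$ has a regular solution $v_\alpha$ with $\|\nabla v_\alpha\|\le C\|\tilde c\|$. Every sequence $\alpha\to0$ has a subsequence along which $(v_\alpha-v_\alpha(0),\alpha v_\alpha(0))$ converges to a regular solution $(w,\kappa)$ of $\L w+f(x,\nabla w\sigma)=\kappa$.
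\item For every $r$ there is $\alpha_0>0$, depending only on $r$ and $\|\tilde b\|$, such that, whenever $|x_0|\le r$ and $D$ is diagonal with entries in $[0,\alpha_0]$, some regular $v$ satisfies
\[
 v(x_0)=0,\qquad\|\nabla v\|\le C\|\tilde c\|,\qquad Dv=\L v+f(x,\nabla v\sigma)\ \text{ for }|x|>r_0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given a continuous matrix field $\zeta$, put $\beta=\tilde b(\cdot,\zeta)$, $g=\tilde c(\cdot,\zeta)$ and $v=G^\beta_\alpha g$. By Lemma \ref{Llin}, the map $\zeta\mapsto\nabla v\sigma$ has uniformly bounded range. For local uniform convergence, it is compact by the $W^{2,p}$ estimates, and continuous by uniqueness for the linear equation. The Schauder--Tychonoff theorem gives a fixed point. The same estimates give compactness in $C^1_{loc}$ as $\alpha\to0$.

(ii) Let $\chi$ be the indicator of $\{|x|\le r_0\}$, and suppose first that the entries $D_i$ are positive. Write $G_i=G^\beta_{D_i}$. By \eqref{mom}, we can choose $r_0$ and then $\alpha_0$ so that $D_iG_i\chi(x_0)\ge1/2$. Repeat the fixed point argument with
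\[
 v_i=G_i(g_i-\kappa_i\chi),\qquad\kappa_i=G_ig_i(x_0)/G_i\chi(x_0),
\]
noting that $|\kappa_i|\le2\|\tilde c\|$. Zero entries of $D$ are reached by compactness.
\end{proof}

We regard a unit vector $\theta\in\bR^n$ as a row when it multiplies on the left, and write $\theta\otimes p$ for the matrix with rows $\theta_ip$. Since $\theta H=(\theta Z)b+\theta c$, we have
\begin{equation}\label{lip}
 |\theta H(x,Z)-\theta H(x',Z')|\le C(1+|\theta Z'|)\big(|x-x'|+|Z-Z'|\big).
\end{equation}
Define the one dimensional driver
\[
 h_\theta(x,p)=\sup\{\theta H(x,Z):\theta Z=p\}=\sup\{\theta H(x,\theta\otimes p+S):\theta S=0\}.
\]
Then $|h_\theta|\le C(1+|p|)$, and by \eqref{lip}
\begin{equation}\label{liph}
 |h_\theta(x,p)-h_\theta(x',p')|\le C(1+|p'|)\big(|x-x'|+|p-p'|\big).
\end{equation}
Using a continuous version of a decomposition from \cite{CF}, write $h_\theta=p\tilde b+\tilde c$ with $\tilde c=h_\theta/(1+|p|^2)$ and $\tilde b=\tilde c\,p^\top$. Lemma \ref{Lex} gives a constant $k(\theta)$ and a regular $w_\theta$ with
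\begin{equation}\label{scalar}
 \L w_\theta+h_\theta(x,\nabla w_\theta\sigma)=k(\theta),\qquad w_\theta(0)=0,\qquad\sup_\theta\|\nabla w_\theta\|<\infty .
\end{equation}
Thus $k(\theta)$ is the value of the EBSDE with driver $h_\theta$. It is unique, by \eqref{liph} and a change of measure.

\begin{definition}
$Q=\{\lambda\in\bR^n:\theta\lambda\le k(\theta)\text{ for all unit vectors }\theta\}$.
\end{definition}

The set $Q$ is compact and convex, and does not depend on the initial state.

\begin{lemma}\label{Lcomp}
Let $dY=(m_t-H(X,Z))dt+ZdW$, and let $\theta$ be a unit vector. There is a predictable $\beta$, bounded by a constant depending only on the game, such that
\begin{equation}\label{sub}
 \theta Y_t-w_\theta(X_t)-\int_0^t(\theta m_s-k(\theta))ds
\end{equation}
is a local $\bP^\beta$-submartingale. If also $\theta Y_t\le C(1+|X_t|^q)$, then:
\begin{enumerate}[(i)]
\item if $\theta m_t=\alpha\theta Y_t$ with $\alpha>0$, then $\alpha\theta Y_t\le k(\theta)+C'\alpha(1+|X_t|)$, with $C'$ depending only on the game;
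\item if $\theta m_t$ is a constant, this constant is at most $k(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta=\theta Z-\nabla w_\theta(X)\sigma$. By \eqref{scalar}, the process \eqref{sub} has volatility $\Delta$ and drift
\[
 h_\theta(X,\nabla w_\theta\sigma)-\theta H(X,Z)\ge h_\theta(X,\nabla w_\theta\sigma)-h_\theta(X,\theta Z)\ge-C|\Delta|.
\]
Take $\beta=C\Delta^\top/|\Delta|$, with $0/0=0$. The upper bound on $\theta Y$ lets us remove the localisation. For (i), discount and let the horizon tend to infinity, to get
\[
 \theta Y_t-w_\theta(X_t)\le\int_t^\infty e^{-\alpha(s-t)}\bE^\beta\big[k(\theta)-\alpha w_\theta(X_s)\,\big|\,\mathcal F_t\big]ds.
\]
For (ii), take expectations in \eqref{sub} and divide by $t$. Both claims then follow from \eqref{mom}.
\end{proof}

\subsection{Construction of equilibria}

The next lemma is the key step. Whenever the bound in direction $\theta$ is strict, we can move $Y$ against that direction by a bounded amount, with probability one. We call the resulting piece of trajectory a \emph{block}. Fix a closed ball $B$ centred at the origin, which contains the initial state and has radius at least the constant $r_0$ given by Lemma \ref{Lex} for $\tilde b=b$.

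\begin{lemma}\label{Lblock}
Let $\theta$ be a unit vector, $\epsilon\in(0,1)$ and $\ell>0$. There are $C_*,\alpha_*>0$ with the following property. Suppose that $X_0\in B$, $|\lambda|\le\ell$, and $D$ has entries in $[0,\alpha_*]$. Then there are a finite stopping time $\tau$ and a predictable $Z$, measurable in $(X_0,\lambda)$, such that the process defined by \eqref{sys} and $Y_0=0$ satisfies
\[
 X_\tau\in B,\qquad|Y_\tau|\le C_*,\qquad|Z_t|\le C_*,\quad|Y_t|\le C_*(1+|X_t|)\quad(t\le\tau).
\]
If moreover $\theta\lambda\le k(\theta)-5\epsilon$, then $\theta Y_\tau\le-1$ almost surely.
\end{lemma}
\begin{proof}
We use parameters $\eta\le1$, $T$, $r$, $\gamma$ and $\alpha_*\le1$, to be chosen in this order.

\emph{First phase.} By continuity and compactness, there is a Borel map $S$ on $\{|x|\le r\}$, taking finitely many values, with $\theta S=0$ and
\begin{equation}\label{near}
 \theta H\big(x,\theta\otimes\nabla w_\theta(x)\sigma+S(x)\big)\ge h_\theta(x,\nabla w_\theta(x)\sigma)-\epsilon.
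\end{equation}
Put $M_t=\int_0^tS(X_s)dW_s$ and $\psi(x)=w_\theta(x)-\eta|x|^2$. Let $\tau_1$ be the first time that $t=T$, $|X_t|=r$ or $|M_t|=\gamma^{-2}$. Until $\tau_1$, take
\[
 Z_t=\theta\otimes\big(\nabla\psi(X_t)\sigma-2\gamma^3M_t^\top S(X_t)\big)+S(X_t).
\]
It\^o's formula gives
\[
 \int_0^tZdW=M_t+\Big(\psi(X_t)-\psi(X_0)-\gamma^3|M_t|^2+\int_0^t(\gamma^3|S|^2-\L\psi)(X_s)ds\Big)\theta .
\]
By \eqref{scalar}, $\L w_\theta$ is bounded. So the right side is bounded on $[0,\tau_1]$, and by Gr\"onwall's lemma so is $Y$, uniformly in $\lambda$ and $D$. Also
\[
 \theta Y_t=\psi(X_t)-\psi(X_0)-\gamma^3|M_t|^2+\int_0^tI_sds,
\]
where $I=\theta\lambda+\theta DY-\theta H(X,Z)-\L\psi+\gamma^3|S|^2$. The matrix $Z$ differs from the one in \eqref{near} by at most $C\eta|X|+2\gamma\|S\|$. Since $\L|x|^2\le C-\mu|x|^2$, we obtain from \eqref{lip}, \eqref{scalar} and \eqref{near}
\begin{equation}\label{drift}
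 I\le\theta\lambda-k(\theta)+\epsilon+\eta\big(C+C|X|-\mu|X|^2\big)+\big(C\gamma\|S\|+\gamma^3\|S\|^2\big)+|DY|,
\end{equation}
with $C$ independent of the parameters. We require $\eta$, $\gamma$ and $\alpha_*$ to be so small that each of the last three terms is at most $\epsilon$. For $\eta$ this requirement involves no other parameter.

\emph{Second phase.} Apply Lemma \ref{Lex}(ii) with $x_0=X_{\tau_1}$, $\tilde b=b$ and $\tilde c=c-\lambda-DY_{\tau_1}$, decreasing $\alpha_*$ if necessary. The solutions $(v,\kappa)$ obeying the bounds in that proof form a compact set with closed graph in $(x_0,\lambda+DY_{\tau_1})$, so $v$ can be selected measurably. Take $Z=\nabla v(X)\sigma$ until the first time $\tau\ge\tau_1$ at which $X\in B$, which is finite by recurrence. Then $Y_t=Y_{\tau_1}+v(X_t)$ on $[\tau_1,\tau]$, and the stated bounds follow.

Since $|DY_{\tau_1}|\le1$, the Lipschitz constant of $v$ does not depend on the parameters. If $\theta\lambda\le k(\theta)-5\epsilon$, then $I\le-\epsilon$ by \eqref{drift}, and so
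\[
 \theta Y_\tau\le-\epsilon\tau_1-\gamma^3|M_{\tau_1}|^2-\eta|X_{\tau_1}|^2+C_1(1+|X_{\tau_1}|),
\]
with $C_1$ independent of the parameters. Let $C_2=1+\sup_{s\ge0}(C_1(1+s)-\eta s^2/2)$. Choose $T=C_2/\epsilon$, then $r$ larger than the radius of $B$ with $\eta r^2/2\ge C_2$, and then $\gamma\le1/C_2$. However the first phase ends, one of $\epsilon\tau_1$, $\eta|X_{\tau_1}|^2/2$ and $\gamma^3|M_{\tau_1}|^2$ is at least $C_2$. Hence $\theta Y_\tau\le-1$.
\end{proof}

Blocks end with the state in $B$, so they can be concatenated. If finitely many pairs $(\theta,\epsilon)$ are used, their endpoints do not accumulate in finite time. Indeed, in each block either a fixed time elapses, or one of the continuous processes $X$ and $\int S\,dW$ moves by a fixed amount.

\begin{lemma}\label{Llsc}
The function $k$ is lower semicontinuous. Hence $\lambda\in\inte Q$ if and only if $\theta\lambda<k(\theta)$ for all unit vectors $\theta$.
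\end{lemma}
\begin{proof}
Take $\lambda$ with $\theta\lambda<k(\theta)$, and repeat a suitable block forever, with $D=0$. If $|\theta'-\theta|\le1/C_*$, then $\theta'Y$ does not increase from one block to the next, so $\theta'Y_t\le C_*(1+|X_t|)$. Lemma \ref{Lcomp}(ii) gives $\theta'\lambda\le k(\theta')$. Thus $\liminf_{\theta'\to\theta}k(\theta')\ge\theta\lambda$, which proves the first claim. The second follows by compactness of the sphere.
\end{proof}

\begin{lemma}\label{Lvia}
Let $\lambda\in\bR^n$, let $\rho$ be a nonnegative diagonal matrix, and let $K\subset\bR^n$ be compact and convex. Suppose that
\begin{equation}\label{inward}
 \nu(\lambda+\rho z)<k(\nu)
\end{equation}
whenever $z\in K$ and $\nu$ is an outer unit normal to $K$ at $z$. Then, for all small $\alpha>0$ and every $z\in K$, the system \eqref{sys} with $D=\alpha\rho$ has a solution with $\alpha Y_0=z$.
\end{lemma}
\begin{proof}
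Let $d$ be the distance to $K$. Outside $K$ it is $C^1$, with unit gradient $\nu_z$. By Lemma \ref{Llsc} and compactness, there is $\delta>0$ such that $\nu_z(\lambda+\rho z)<k(\nu_z)$ on $\{d=\delta\}$. For each $z$ in this set, apply Lemma \ref{Lblock} with $\theta=\nu_z$, with $6\epsilon$ less than the gap in this inequality, and with $\ell$ a bound for $|\lambda+\rho z'|$ on $\{d\le\delta\}$. Choose an open ball $O_z$ about $z$ such that, on the ball of twice the radius,
\[
 \theta(\lambda+\rho z')\le k(\theta)-5\epsilon,\qquad|\nu_{z'}-\theta|\le1/C_* .
\]
Finitely many of the balls $O_z$ cover $\{\delta-\delta'\le d\le\delta\}$ for some $\delta'>0$.

Suppose that a block is about to start, and that $z'=\alpha Y$ satisfies $d(z')\le\delta$. The increment of $Y$ from this time solves \eqref{sys} with $\lambda+\rho z'$ in place of $\lambda$. If $d(z')<\delta-\delta'$, use any of our finitely many blocks; for small $\alpha$ it moves $\alpha Y$ by less than $\delta'$. Otherwise use the block of a ball containing $z'$, and let $y$ be the increment it produces. For small $\alpha$, the segment from $z'$ to $z'+\alpha y$ stays in the doubled ball. Along it $\nabla d\cdot y\le\theta y+1\le0$, so $d$ does not increase.

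By induction, $d(\alpha Y)\le\delta$ at the start of every block. Hence $|Y_t|\le C(1+|X_t|)$ for all $t$, with $C$ depending on $\alpha$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{Tmain}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $x\in\bR^N$.
\begin{enumerate}[(i)]
\item $\inte Q\subset\Lambda(x)\subset Q$.
\item Every limit point of elements of $E_\alpha(x)$, as $\alpha\to0$, lies in $Q$.
\item Every compact subset of $\inte Q$ is contained in $E_\alpha(x)$ for all small $\alpha$.
\end{enumerate}
In particular, if $Q$ has an interior point, then $E_\alpha(x)$ converges to $Q=\overline{\Lambda(x)}$ in the Hausdorff distance as $\alpha\to0$.
\end{theorem}
\begin{proof}
Lemmas \ref{Lnash} and \ref{Lcomp} give (ii) and the inclusion $\Lambda(x)\subset Q$. For $\lambda\in\inte Q$, Lemma \ref{Lvia} with $\rho=0$ and $K=\{0\}$ shows that $\lambda\in\Lambda(x)$. For (iii), apply Lemma \ref{Lvia} to the convex hull of the compact set, with $\lambda=0$ and $\rho=I$, and then use Lemma \ref{Lnash}. Finally, the sets $E_\alpha(x)$ are uniformly bounded, and a closed convex set with an interior point is the closure of its interior.
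\end{proof}

\begin{remark}
The equilibrium costs of the game with horizon $T$ solve \eqref{sys} on $[0,T]$ with $\lambda=0$ and $D=0$. If the terminal costs are uniformly bounded, then \eqref{sub} gives $\theta Y_0/T\le k(\theta)+C/T$. So, when $Q$ has an interior point, every limit point of average finite horizon equilibrium costs is a vanishing discount limit and lies in $\overline{\Lambda(x)}$. This gives one connection between finite horizon and ergodic games, a question raised in \cite{CF}.
\end{remark}

\subsection{A test for interior points}

By Lemma \ref{Lex}(i), the ergodic system has a Markovian solution. Fix any one, with function $w$ and value $\lambda$, and put $\zeta=\nabla w\sigma$.

\begin{definition}
A unit vector $\theta$ is \emph{binding} if $\theta H(x,Z)\le\theta H(x,\zeta(x))$ for all $x$ and all $Z$ with $\theta Z=\theta\zeta(x)$.
\end{definition}

\begin{theorem}\label{Ttest}
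Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(i)]
\item $\theta$ is binding if and only if $\theta\lambda=k(\theta)$.
\item $\lambda\in\inte Q$ if and only if no vector is binding.
\item $Q$ has empty interior if and only if $0$ is a convex combination of binding vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $g=h_\theta(\cdot,\theta\zeta)-\theta H(\cdot,\zeta)$ is continuous and nonnegative, and it vanishes identically exactly when $\theta$ is binding. By \eqref{liph}, $u=\theta w-w_\theta$ solves
\[
 \L u+\nabla u\sigma\beta=\theta\lambda-k(\theta)+g
\]
for some bounded $\beta$. Hence $k(\theta)-\theta\lambda=\lim_T T^{-1}\bE^\beta\int_0^Tg(X_t)dt$, and \eqref{rec} gives (i). Lemma \ref{Llsc} then gives (ii).

Suppose that $\sum_l t_l\theta^l=0$, with $t_l>0$ and $\theta^l$ binding. For $\lambda'\in Q$, the numbers $\theta^l(\lambda'-\lambda)$ are nonpositive and have weighted sum zero. Therefore
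\begin{equation}\label{flat}
 \theta^l(\lambda'-\lambda)=0\quad\text{for all }l\text{ and all }\lambda'\in Q,
\end{equation}
so $Q$ has empty interior. Conversely, the binding vectors form a compact set by Lemma \ref{Llsc}. If its convex hull misses $0$, choose $e$ with $\theta e<0$ on this set. On the unit vectors with $\theta e\ge0$, the function $k(\theta)-\theta\lambda$ has a positive minimum. So $\theta(\lambda+te)<k(\theta)$ for all $\theta$ when $t>0$ is small, and $\lambda+te\in\inte Q$.
\end{proof}

\begin{remark}
If $H$ is differentiable in $Z$ at $(x,\zeta(x))$, the first order condition shows that a binding vector is a left eigenvector of each matrix $(\partial H^i/\partial Z^{jl})_{i,j}$, $l=1,\dots,N$, at that point. If these matrices have no common real left eigenvector as $x$ and $l$ vary, then $\lambda\in\inte Q$. In that case the ergodic system has an open set of values, whereas the value of a one dimensional Lipschitz EBSDE is unique \cite{DHT}. Moreover, patient players have exact equilibria which all of them strictly prefer to $\lambda$.

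For example, take $n=2$, $N=1$, $\U_i=[-1,1]$, $R=a_1+a_2$ and $L_i=\frac12a_i^2+f_i(x)$, with $f_i$ bounded and Lipschitz. Where both $|\zeta^i|<1$, the matrix is
\[
 -\begin{pmatrix}\zeta^1+\zeta^2&\zeta^1\\ \zeta^2&\zeta^1+\zeta^2\end{pmatrix},
\]
which has no real eigenvector if $\zeta^1\zeta^2<0$. So it is enough that, at a single state, the players push in opposite directions with unsaturated controls.
\end{remark}

\begin{remark}\label{Rfolk}
Suppose each player acts on a separate block of the noise: $R(a)=(a_1,\dots,a_n)$, the $\U_i$ are convex, and $L_i=\frac12|a_i|^2+f_i(x,a_{-i})$ with $f_i$ bounded and Lipschitz. Then $a_i^*$ is the projection onto $\U_i$ of minus the $i$th block of $Z^i$. The constraint $\theta Z=p$ leaves this block free unless $\theta=\pm e_i$. It follows that $h_\theta=\max_a(pa+\theta L)$ for $\theta\notin\{e_1,\dots,e_n\}$, while $h_{e_i}=\max_{a_{-i}}\min_{a_i}(pa+L_i)$. So $Q$ is the part of the closed convex hull of the feasible long run costs in which no player pays more than their ergodic minmax cost. When this set has an interior point, Theorem \ref{Tmain} is a folk theorem in exact equilibria.
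\end{remark}

\subsection{Games with two players}

For two players we obtain a converse to the vanishing discount argument, with no condition on $Q$.

\begin{theorem}\label{Ttwo}
Suppose Assumptions \ref{A1} and \ref{A2} hold, with $n=2$, and let $x\in\bR^N$.
\begin{enumerate}[(i)]
\item For every value $\lambda$ of a Markovian solution of the ergodic system, there are $\lambda_\alpha\in E_\alpha(x)$ with $\lambda_\alpha\to\lambda$ as $\alpha\to0$.
\item If two Markovian solutions have different values, then $Q$ has an interior point.
\item $E_\alpha(x)$ converges to $Q$, except possibly when two opposite vectors are binding.
\end{enumerate}
\end{theorem}
\begin{proof}
If $Q$ has an interior point, everything follows from Theorem \ref{Tmain}. Suppose it has none. By Theorem \ref{Ttest} and Carath\'eodory's theorem, either $0$ is a strictly positive combination of three binding vectors which span the plane, or two opposite vectors $\pm\theta$ are binding. In the first case $Q=\{\lambda\}$ by \eqref{flat}. As $E_\alpha(x)$ is not empty, by Lemma \ref{Lex}(i), all three claims follow.

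In the second case, \eqref{liph} gives
\[
 |\theta H(x,Z)-\theta H(x,\zeta(x))|\le C|\theta Z-\theta\zeta(x)|\quad\text{for all }x,Z.
\]
Let $(w',\lambda')$ be another Markovian solution. By \eqref{flat}, $\theta\lambda'=\theta\lambda$, so $u=\theta(w'-w)$ solves $\L u+\nabla u\sigma\beta=0$ with $\beta$ bounded. Then $u(X)$ is an $L^2$-bounded $\bP^\beta$-martingale, and \eqref{rec} applied to $|\nabla u\sigma|^2$ shows that $\nabla u=0$. Now let $\theta'$ be a unit vector orthogonal to $\theta$, and put $u'=\theta'(w'-w)$. Since $\nabla u=0$, \eqref{lip} gives $\L u'+\nabla u'\sigma\beta'=\theta'(\lambda'-\lambda)$ with $\beta'$ bounded. By \eqref{mom}, the right side vanishes.

So the Markovian value is unique, which proves (ii). By Lemma \ref{Lex}(i), it is the only limit point of $\alpha v_\alpha(x)\in E_\alpha(x)$, which proves (i).
\end{proof}

\subsection{Games without a limit}

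We now show that Theorem \ref{Ttwo}(i) needs equilibria which depend on the past, and that the interior point in Theorem \ref{Tmain} cannot simply be dropped. The \emph{asymmetric system} of \cite{CF} is \eqref{sys} with $n=2$, $\lambda=(\lambda^1,0)$ and $D=\mathrm{diag}(0,\alpha)$. The value of one of its solutions is $(\lambda^1,\alpha Y^2_0)$.

\begin{theorem}\label{Tex}
There are games satisfying Assumptions \ref{A1} and \ref{A2} with the following properties.
\begin{enumerate}[(i)]
\item With $n=2$ and $N=1$: for every choice of Markovian solutions of the discounted system, one for each $\alpha$, the first player's payoff fails to converge as $\alpha\to0$. The same holds for the asymmetric system.
\item With $n=3$ and $N=2$: the sets $E_\alpha(0)$ do not converge as $\alpha\to0$.
\end{enumerate}
\end{theorem}

We first show that $H$ can be prescribed for bounded $Z$. Let $\Pi_M$ truncate each coordinate to $[-M,M]$, and put $\Pi=\Pi_1$.

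\begin{lemma}\label{Lreal}
Let $g:\bR^N\times[-M,M]^{2\times N}\to\bR^2$ be bounded and Lipschitz. There is a two player game satisfying Assumption \ref{A2} such that $b=0$ when $Z=\Pi_MZ$, and
\[
 |H^i(x,Z)-g_i(x,\Pi_MZ)|\le C|Z^i-\Pi_MZ^i|,
\]
where $C$ depends only on $N$.
\end{lemma}
\begin{proof}
By rescaling the costs we may take $M=1$. Player $i$, whose opponent is $j$, chooses $(u_i,v_i,s_i)\in[-1,1]^{3N}$. Put $R=u_1+u_2-s_1-s_2$ and
\[
 L_i=\tfrac12|u_i|^2+|v_i-u_j|^2+|s_i-u_j|_1+\tfrac12|s_i-u_j|^2+\big[g_i(x,\tilde Z)+\tfrac12|v_j|^2-v_j\cdot s_j\big],
\]
where $\tilde Z^i=-v_j$, $\tilde Z^j=-u_j$, and $|\cdot|_1$ is the $\ell^1$ norm. The bracket does not involve player $i$'s action. The unique pointwise equilibrium is therefore
\[
 u_i=-\Pi Z^i,\qquad v_i=u_j,\qquad s_i=\Pi(u_j+Z^i-\Pi Z^i).
\]
With $t=s_i-u_j$, this gives
\[
 H^i=g_i(x,\Pi Z)+(Z^i-\Pi Z^i)(u_i-s_j)+\big(|t|_1+\t\frac12|t|^2-Z^it\big).
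\]
Each $t_l$ has the sign of $Z^{il}$, and $|t_l|\le\min(2,(|Z^{il}|-1)^+)$. The claims follow.
\end{proof}

\textbf{Proof of Theorem \ref{Tex}:} In both games $dX=-Xdt+dW$, and $G_\alpha=G^0_\alpha$.

(i) Let $\pi$ denote both the invariant law and its density, and put $q(x)=2\pi((-\infty,x])/\pi(x)$. For bounded $g$, let $v=G_\alpha g$ and $s=\int g\,d\pi=\alpha\int v\,d\pi$. By Lemma \ref{Llin}, $|\alpha v(x)-s|\le C\alpha\|g\|(1+|x|)$. Integrating the equation gives
\begin{equation}\label{flux}
 \tfrac12\pi(x)v'(x)=\int_{-\infty}^x(s-g)d\pi+O(\alpha\|g\|).
\end{equation}
Up to an error $O(\alpha\|g\|)$ on compact sets, $v'(x)$ thus equals $sq(x)$ to the left of the support of $g$, and $-sq(-x)$ to its right. For the ergodic equation, \eqref{flux} holds with no error, and $s$ is the value.

Take disjoint compact intervals $I_0<I_1<I_2$, and smooth $\chi_l\ge0$ supported in $I_l$ with $\int\chi_ld\pi=1$. Take $\omega\in C_c^\infty$ with $\omega'=1$ on $I_0$ and $\omega=0$ near $I_1\cup I_2$. Put $\xi=\L\omega$ and $f=-\L\xi$, so that
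\[
 G_\alpha f=\xi+\alpha\omega-\alpha^2G_\alpha\omega.
\]
For large constants $K_0$ and $K$, define the Lipschitz functions $\gamma(t)=\Pi(K_0t\cos\log|t|)$ and
\begin{align*}
 g_1(x,p)&=\chi_1(x)\,\Pi\big(p_2/q(x)\big)+\chi_0(x)\,\gamma\big((p_2-p_1)/K-\xi'(x)\big),\\
 g_2(x,p)&=\chi_2(x)\,\Pi\big(-p_1/q(-x)\big)+Kf(x).
\end{align*}
Use the game of Lemma \ref{Lreal}. There $H^i=g_i+Z^i\beta_i$ with $\beta_i$ bounded independently of $M$. So the gradient $p$ of a Markovian solution is bounded independently of $M$. This follows from Lemma \ref{Llin} for a discounted component, and by integrating the linear first order equation for $p_1$ from $\pm\infty$ for an ergodic one. We take $M$ above this bound, so that $H=g$ along every Markovian solution.

For such a solution, put $s_1=\int g_1(x,p(x))d\pi$ and $s_2=\int\chi_2\,\Pi(-p_1/q(-x))d\pi$. Let $t(x)=(p_2-p_1)/K-\xi'$ and $t^*=\sup_{I_0}|t|$. For $\alpha\le1/K$, the constants in the estimates below do not depend on $K_0$ or $K$. Applying \eqref{flux} on $I_2$ and then on $I_1$ gives
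\begin{equation}\label{loop}
 s_2=\Pi s_1+O(\alpha),\qquad s_1-\Pi s_1=\int\chi_0\gamma(t)d\pi+O(\alpha).
\end{equation}
In particular $s_1-s_2=O(\alpha+K_0t^*)$. On $I_0$, \eqref{flux} gives
\[
 p_1=s_1q+O(\alpha+K_0t^*),\qquad p_2=s_2q+K\xi'+K\alpha+O(\alpha).
\]
Thus $t=\alpha+O((\alpha+K_0t^*)/K)$ on $I_0$. If $K$ is large in terms of $K_0$, this forces $\alpha/2\le t\le2\alpha$.

Now take $\alpha=e^{-\pi j}$ with $j$ a large integer, where $\pi$ here is the usual constant. Since $\cos\log2>1/2$, we have $(-1)^j\gamma(t)\ge K_0\alpha/4$ on $I_0$. For $K_0$ large, \eqref{loop} gives $(-1)^j(s_1-\Pi s_1)>0$, that is, $(-1)^js_1>1$. The first player's payoff is $s_1+O(\alpha)$, so it does not converge.

(ii) Here $x$ denotes the first coordinate of the state. Let $f=\frac12\tanh$ and $v_\alpha=G_\alpha f$. Then
\[
 v_\alpha'(x)=\int_0^\infty e^{-(1+\alpha)t}\bE f'(X^1_t)dt\in(0,\tfrac12],
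\]
and its derivative in $\alpha$ is strictly negative. So there is a Lipschitz function $\hat\alpha$ with $\hat\alpha(x,v'_\alpha(x))=\alpha$ for $|x|\le1$ and $0<\alpha\le1$.

Take a nonzero Lipschitz $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$, and put $\phi=\alpha G_\alpha(\chi^2)$. For $\alpha\le1$ we have $0<\phi\le1$, $|\phi'|\le C\alpha$, and $\phi\ge c_0>0$ on $[-1,1]$. Let $K=2/c_0$ and $\alpha_j=16^{-j}$, $j\ge1$. Choose a bounded Lipschitz $\gamma$ which equals $K\alpha_j$ on $[\alpha_j/2,2\alpha_j]$ and vanishes at $4\alpha_j$. Apply Lemma \ref{Lreal}, with $M=1$, to
\[
 g_1=f(x)+\chi(x)\gamma(\hat\alpha(x,Z^{11}))Z^{22},\qquad g_2=-\chi(x)Z^{12}.
\]
Add a third player with a single action, whose cost is the square of the second coordinate of $u_2$. In equilibrium this is $(\Pi Z^{22})^2$.

Let $\alpha=4\alpha_j$. Then $|H^1-f|\le C|Z^1-(v'_\alpha,0)|$. After a change of measure, $e^{-\alpha t}(Y^1-v_\alpha(X))$ is a martingale tending to zero, so $Y^1=v_\alpha(X)$ and $Z^{12}=0$. Now $|H^2|\le C|Z^2|$, and in the same way $Y^2=0$ and $Z^2=0$. So the third player pays zero in every equilibrium.

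Let $\alpha=\alpha_j$ and $\delta=K\alpha$. Put $\kappa=\chi\cdot(\sqrt\delta+\sqrt{\delta-2\alpha/\phi})$ on $[-1,1]$, and $\kappa=0$ elsewhere. Then
\begin{equation}\label{rot}
 \L\phi-\tfrac12\kappa^2\phi=\alpha\phi-\sqrt\delta\,\chi\kappa\phi .
\end{equation}
With $\Theta_t=\int_0^t\kappa(X^1_s)dW^2_s$, define
\[
 Y^1=v_\alpha(X^1)+\epsilon\phi(X^1)\cos\Theta,\qquad Y^2=\epsilon\delta^{-1/2}\phi(X^1)\sin\Theta .
\]
Their volatilities are
\[
 Z^1=(v_\alpha'+\epsilon\phi'\cos\Theta,\ -\epsilon\phi\kappa\sin\Theta),\qquad Z^2=\epsilon\delta^{-1/2}(\phi'\sin\Theta,\ \phi\kappa\cos\Theta).
\]
For a small $\epsilon>0$, independent of $j$, we have $Z=\Pi Z$, and $|\hat\alpha(X^1,Z^{11})-\alpha|\le\alpha/2$ when $|X^1|\le1$. So $H^1=f+\delta\chi Z^{22}$ and $H^2=-\chi Z^{12}$. By \eqref{rot} and It\^o's formula, $(Y^1,Y^2)$ solves the first two equations of the discounted system. It gives an equilibrium with $b=0$. Given $W^1$, the variable $\Theta_t$ is a centred Gaussian, so $\bE[\cos^2\Theta_t\mid W^1]\ge1/2$. The third player therefore pays
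\[
 \alpha\int_0^\infty e^{-\alpha t}\bE(Z^{22}_t)^2dt\ge\tfrac12\epsilon^2c_0^2\,\phi(0)\ge\tfrac12\epsilon^2c_0^3
\]
for every $j$. Hence $E_\alpha(0)$ has no limit. \qed

\begin{remark}
In the first game, Lemma \ref{Lex}(i) produces two different Markovian ergodic values. By Theorem \ref{Ttwo}, the set of all equilibrium payoffs converges, although the Markovian ones do not. Two cases in which $Q$ has empty interior are not settled here: whether Theorem \ref{Ttwo}(i) holds for $n\ge3$, and what $E_\alpha(x)$ does in the exceptional case of Theorem \ref{Ttwo}(iii).
\end{remark}

\section{One ergodic and one discounting player}

Let $n=2$, and let $\mathcal A_\alpha(x)$ be the set of values $(\lambda^1,\alpha Y_0^2)$ of all solutions of the asymmetric system. Each of them is an equilibrium payoff of the game between an ergodic and a discounting player. For Markovian solutions, the limit points are values of the ergodic system \cite{CF}. We show that this need not be so for the others. The reason is that players with different horizons can trade payoffs across time, as Lehrer and Pauzner \cite{LP} observed for repeated games; see also Sugaya \cite{Su}.

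Let $Q^\pm$ be the intersection of the half-planes $\{\theta\lambda\le k(\theta)\}$ with $\pm\theta_1\ge0$, and put
\[
 a_+=\sup\{\lambda_1:\lambda\in Q^+\},\qquad a_-=\inf\{\lambda_1:\lambda\in Q^-\},\qquad y_\pm=\pm k(\pm e_2).
\]

\begin{theorem}\label{Tasym}
Suppose Assumptions \ref{A1} and \ref{A2} hold, with $n=2$, and that $Q$ has an interior point. Then $\mathcal A_\alpha(x)$ converges to $[a_-,a_+]\times[y_-,y_+]$ in the Hausdorff distance as $\alpha\to0$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix $a\in(a_-,a_+)$ and $y\in(y_-,y_+)$. The convex set $Q^+$ has an interior point and is stable under decreasing $\lambda_1$. So $(a,s_+)\in\inte Q^+$ for some $s_+\in(y_-,y_+)$. Choose $s_-$ in the same way for $Q^-$. Let $K$ be the convex hull of $(M,s_+)$, $(-M,s_-)$ and $(0,y)$.

We check \eqref{inward}, which here reads $\nu_1a+\nu_2z_2<k(\nu)$. If $\pm\nu_1>(y_+-y_-)/M$, then $\nu$ is a normal only at the vertex $(\pm M,s_\pm)$, and the inequality holds by the choice of $s_\pm$. All other normals lie within $O(1/M)$ of $\pm e_2$, while $z_2$ stays in a fixed compact subset of $(y_-,y_+)$. For large $M$, the inequality then follows from Lemma \ref{Llsc}. By Lemma \ref{Lvia}, $(a,y)\in\mathcal A_\alpha(x)$ for all small $\alpha$.

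\emph{Upper bound.} Lemma \ref{Lcomp}(i), with $\theta=\pm e_2$, gives
\begin{equation}\label{strip}
 y_--C\alpha(1+|X_t|)\le\alpha Y^2_t\le y_++C\alpha(1+|X_t|).
\end{equation}
By symmetry, it remains to fix $a>a_+$ and to exclude $\lambda^1\ge a$ for small $\alpha$. If $k(e_1)<a$, this follows from Lemma \ref{Lcomp}(ii). Otherwise, since the line $\{\lambda_1=a\}$ misses $Q^+$, two of the defining half-planes meet it in disjoint half-lines. So there are $s\in\bR$, $\eta>0$ and unit vectors with $\theta_1,\theta'_1\ge0$ and $\theta_2>0>\theta'_2$ such that
\[
 \theta_1a+\theta_2s\ge k(\theta)+\eta,\qquad\theta'_1a+\theta'_2s\ge k(\theta')+\eta .
\]
Suppose $\lambda^1\ge a$, and put $m_t=(\lambda^1,\alpha Y_t^2)$.

If $\theta=e_2$, then $s>y_+$, and \eqref{strip} gives $\theta'm_t-k(\theta')\ge\eta-C\alpha(1+|X_t|)$. For small $\alpha$, \eqref{sub} and \eqref{mom} show that $\bE^\beta[\theta'Y_t]$ grows linearly, which contradicts the growth bound on $Y$. The case $\theta'=-e_2$ is the same.

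In the remaining case $\theta_1,\theta'_1>0$. Put
\[
 U=\theta_1^{-1}\big(\theta(Y-se_2/\alpha)-w_\theta(X)\big),
\]
and define $U'$ similarly. Then $U-U'$ is a positive multiple of $Y^2-s/\alpha$, up to $O(1+|X|)$. On $\{U\ge U'\}$ we therefore have $\theta m_t-k(\theta)\ge\eta-C\alpha(1+|X_t|)$, and on its complement the same holds for $\theta'$. Take the drift $\beta$ of Lemma \ref{Lcomp} for $\theta$ on the first set, and for $\theta'$ on the second. By Tanaka's formula, $\bE^\beta\max(U_t,U'_t)$ grows linearly when $\alpha$ is small, which is again a contradiction.
\end{proof}

\begin{remark}
The rectangle contains $Q$, and it can be strictly larger. In Remark \ref{Rfolk}, take $\U_i=[0,1]$, $L_1=\frac12a_1^2-a_2$ and $L_2=\frac12a_2^2-a_1$. Both minmax costs are $0$, and $(-\frac1{10},-\frac1{10})\in\inte Q$. Since $L_1+2L_2\ge-\frac74$, every $\lambda\in Q$ has $\lambda_2\ge-\frac78$. On the other hand $y_-=-1$. So, however small the discount rate, the second player has equilibria against an ergodic opponent which are better, by a fixed amount, than every equilibrium against an opponent who discounts at the same rate.
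\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BF} A. Bensoussan and J. Frehse. Ergodic Bellman systems for stochastic games in arbitrary dimension. \emph{Proc. Roy. Soc. London A}, 449, 1995.
\bibitem{BeF} B. Bernard and C. Frei. The folk theorem with imperfect public information in continuous time. \emph{Theor. Econ.}, 11, 2016.
\bibitem{BG} V. S. Borkar and M. K. Ghosh. Stochastic differential games: occupation measure based approach. \emph{J. Optim. Theory Appl.}, 73, 1992.
\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.
\bibitem{CZ} A. Cohen and A. Zitridis. Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906.
\bibitem{CF} S. N. Cohen and V. Fedyashov. Nash equilibria for non zero-sum ergodic stochastic differential games. arXiv:1511.02716.
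\bibitem{DHT} A. Debussche, Y. Hu and G. Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.}, 121, 2011.
\bibitem{FS} E. Faingold and Y. Sannikov. Moral hazard in stochastic differential games: beyond Markov equilibrium. Working paper.
\bibitem{FRZ} Z. Feinstein, B. Rudloff and J. Zhang. Dynamic set values for nonzero-sum games with multiple equilibriums. \emph{Math. Oper. Res.}, 47, 2022.
\bibitem{FL} D. Fudenberg and D. K. Levine. Efficiency and observability with long-run and short-run players. \emph{J. Econ. Theory}, 62, 1994.
\bibitem{FLM} D. Fudenberg, D. K. Levine and E. Maskin. The folk theorem with imperfect public information. \emph{Econometrica}, 62, 1994.
\bibitem{FY} D. Fudenberg and Y. Yamamoto. The folk theorem for irreducible stochastic games with imperfect public monitoring. \emph{J. Econ. Theory}, 146, 2011.
\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.}, 48, 2009.
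\bibitem{HSW} S. Hamad\`ene, H. Shi and Z. Wu. Multidimensional infinite-horizon Markovian backward stochastic differential equations with continuous coefficients and nonzero-sum differential games. arXiv:2610.37141.
\bibitem{HSTV} J. H\"orner, T. Sugaya, S. Takahashi and N. Vieille. Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem. \emph{Econometrica}, 79, 2011.
\bibitem{LP} E. Lehrer and A. Pauzner. Repeated games with differential time preferences. \emph{Econometrica}, 67, 1999.
\bibitem{PW} E. Priola and F.-Y. Wang. Gradient estimates for diffusion semigroups with singular coefficients. \emph{J. Funct. Anal.}, 236, 2006.
\bibitem{Pr} F. S. Priuli. Linear-quadratic $N$-person and mean-field games: infinite horizon games with discounted cost and singular limits. arXiv:1403.4090.
\bibitem{Re} D. F. Redaelli. Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091.
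\bibitem{RZ} J. Renault and B. Ziliotto. Hidden stochastic games and limit equilibrium payoffs. arXiv:1407.3028.
\bibitem{Sa} Y. Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica}, 75, 2007.
\bibitem{Su} T. Sugaya. Characterizing the limit set of perfect and public equilibrium payoffs with unequal discounting. \emph{Theor. Econ.}, 10, 2015.
\bibitem{Zi} B. Ziliotto. Convergence of the solutions of the discounted Hamilton--Jacobi equation: a counterexample. \emph{J. Math. Pures Appl.}, 128, 2019.
\end{thebibliography}

\end{document}
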